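# Junction Selection: Optimal Rates for Logit-Based Data Pruning in Gaussian Multiclass Max-Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Window methods prune a dataset by sorting its samples by one difficulty score and keeping a contiguous block. They are used with many classes, while their theory concerns two. We determine the optimal error rate of pruning with $K\ge3$ classes in a Gaussian teacher–student model with noiseless labels, a max-margin learner, and selection rules that see only the teacher's logits. Suppose that $m\approx\alpha d$ samples are kept in dimension $d$, at a small selection ratio $r$. Away from the thresholds $\alpha=2(K-1)/l$, $1\le l<K$, the optimal test error has order $r^{1/j}$ with $j=\lceil 2(K-1)/\alpha\rceil$ if $\alpha>2$, and order $1/\sqrt{\ln(1/r)}$ if $\alpha<2$. Rules that use only labels and margins, including all margin windows, are limited to the logarithmic rate for every $\alpha<2(K-1)$. The polynomial rates are attained by keeping samples near a junction of $j+1$ classes. The lower bounds rest on a multiclass form of Cover's capacity theorem, which we prove using electrical networks.

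## 1. Introduction

Data subset selection looks for a small part of a training set on which a model still generalizes well. Which part is best depends on the budget: easy samples help when few are kept, and hard samples help when many are kept (Sorscher et al., 2022). Best Window Selection (BWS) of Choi, Ki and Chung (2024) turns this observation into a method. It sorts the data by difficulty, slides a window along the ranking, and chooses the position with a ridge regression proxy.

The method assumes that one axis of difficulty is enough at every budget. Choi et al. motivate it with a binary Gaussian model, scored by distance to the decision boundary, and conjecture an easy-to-hard transition at $m=\Theta(d)$. Their experiments, however, have 10 to 1000 classes. There a sample has a distance to each rival class, and it is not clear that one of these distances determines its value.

We settle this question, at the level of error rates, for the max-margin classifier in the $K$-class version of their model. The selection rule may use the teacher's logits in any way, and the selection ratio is small.

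- **Margin windows have one transition, at $m=2(K-1)d$.** Among margin-based rules, the easiest window is rate-optimal below it and the hardest window is rate-optimal above it (Theorem 1).
- **Optimal selection has $K-1$ transitions, at $m=2(K-1)d/j$.** We give matching upper and lower bounds in every regime between them (Theorem 3).
- **Ties with several classes are necessary.** Below the first transition, beating the logarithmic rate requires many samples that are almost equally close to several rivals. This follows from a sharp capacity theorem (Theorem 4).

For $2<\alpha<2(K-1)$, reaching error $\varepsilon$ therefore takes a dataset of order $m\varepsilon^{-j}$ with the optimal rule. Any margin window needs at least $m\exp(c/\varepsilon^2)$ samples.

## 2. Related Works

**Score-based selection.** Sliding windows appear in Paul et al. (2021) and were developed into BWS by Choi et al. (2024). CCS (Zheng et al., 2023) instead samples across strata of the score. When the score is the teacher's margin, Theorem 1 covers all of these rules.

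**Theory of data pruning.** Sorscher et al. (2022) analyze the binary max-margin perceptron by the replica method, including optimized windows in their Appendix A.8. This is the closest earlier work. Rigorous high-dimensional formulas are given by Kolossov et al. (2024) for convex losses, by Dohmatob et al. (2026) for ridge regression, and by Cui and Lu (2026) for scores fitted on the same data. These analyses have a scalar prediction, so ties between several rivals do not arise.

**Capacity of linear classifiers.** The threshold of two constraints per parameter is due to Wendel (1962) and Cover (1965). Their argument uses an independent sign for each constraint, which is unavailable when one sample creates several constraints. Loureiro et al. (2021) and Cornacchia et al. (2023) derive multiclass learning curves without selection.

Our proof borrows a change of basis in the spirit of Forster (2002), Kron reduction of networks (Dörfler and Bullo, 2013), and the construction of solutions by message passing (Bolthausen, 2014; Donoho and Montanari, 2016).

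## 3. Motivation

### 3.1 Problem setup

Fix $K\ge3$. Let $H=\{a\in\mathbb R^K:\sum_ka_k=0\}$ and $b_{kl}=e_k-e_l$. A sample is $x=(z,g)$, where the logit vector $z\sim\mathcal N(0,I_H)$ and the remaining features $g\sim\mathcal N(0,I_d)$ are independent. Its label is $y=\arg\max_kz_k$, and every $k\ne y$ is a *rival*. The *gap* to rival $k$ is $\langle b_{yk},z\rangle$. The *margin* $\mu$ is the smallest gap, and is proportional to the distance to the decision boundary.

A linear classifier is a map $Wx=Mz+Vg\in H$, written $W=(M,V)$. The teacher is $W^*=(I,0)$. The test error is
$$\operatorname{err}(W)=\mathbb P\big(\langle b_{yk},Wx\rangle\le0\text{ for some }k\ne y\big).$$
From $n$ independent samples we keep a subset $S$ of size $m$, at ratio $r=m/n$. The learner is the max-margin classifier of Crammer and Singer (2001),
$$W_S=\arg\min\big\{\|W\|:\ \langle b_{y_ik},Wx_i\rangle\ge1\ \text{ for all } i\in S,\ k\ne y_i\big\},$$
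where $\|\cdot\|$ is the Frobenius norm. This is also the limiting direction of gradient descent on the cross-entropy loss (Soudry et al., 2018). We call $W$ *consistent* with $S$ if all these inner products are positive.

A selection rule is **logit-based** if $S$ is a function of $z_1,\dots,z_n$ and independent randomness. This includes any use of the teacher's loss, entropy or EL2N score. A rule is **margin-based** if it uses only the pairs $(y_i,\mu_i)$ and independent randomness. The *easiest* and *hardest windows* consist of the $m$ largest and the $m$ smallest margins.

Throughout the paper,
$$d\to\infty,\qquad m/d\to\alpha\in(0,\infty),\qquad r\le r_0,\qquad \ln n=o(d).\tag{1}$$
This covers both a small fixed ratio and a dataset of polynomial size. The positive constants $r_0,c,C$ depend only on $K$ and $\alpha$, and $c,C$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

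### 3.2 What can a margin window achieve?

**Theorem 1 (Margin-based selection).** *Assume (1).*

*(a) If $\alpha<2(K-1)$, every margin-based rule has $\operatorname{err}(W_S)\ge c/\sqrt{\ln(1/r)}$ w.h.p. The easiest window has $\operatorname{err}(W_S)\le C/\sqrt{\ln(1/r)}$ w.h.p.*

*(b) If $\alpha>2(K-1)$, every margin-based rule has $\operatorname{err}(W_S)\ge cr$ w.h.p. The hardest window has $\operatorname{err}(W_S)\le Cr$ w.h.p.*

A margin window thus needs about $2d$ samples *per class* before a larger dataset gives a polynomial gain. Changing to ridge regression does not remove this barrier, and neither does a typical window of another score.

**Proposition 2.** *Assume (1).*

*(a) For every $\alpha$ and every margin-based rule, w.h.p. ridge regression on one-hot labels, without intercept, has error at least $c/\sqrt{\ln(1/r)}$ for all ridge parameters $\lambda>0$.*

*(b) Let $\alpha<2(K-1)$. Order the dataset in any way that depends only on the logits, and let $S$ be the window with a uniformly random starting point. Then $\mathbb P(\operatorname{err}(W_S)\le\delta)\le C\delta+o(1)$ for every fixed $\delta>0$.*

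## 4. Junction Selection

The learner has $(K-1)d$ irrelevant weights, and forcing them to vanish takes about two tight inequalities per weight. A sample close to a boundary supplies one such inequality. A sample close to a junction of $j+1$ classes supplies $j$, so $2(K-1)d/j$ samples may suffice. Junctions are rare, however: only a fraction of order $t^j$ of the data lies within distance $t$ of one. Algorithm 1 uses the smallest $j$ that the budget allows.

> **Algorithm 1: Junction Selection**
>
> **Input:** the logits, the subset size $m$, and the smallest $j\le K-1$ with $j\alpha>2(K-1)$.
>
> 1. Fix $\beta>0$ with $j(\alpha-\beta)>2(K-1)$, then a small constant $\rho$, then a large constant $C_1$. Set $t=C_1r^{1/j}$.
> 2. For each $J\subseteq\{2,\dots,K\}$ of size $j$, form a *junction cell*: the samples of class 1 whose gaps are at most $t$ for rivals in $J$ and at most $\rho$ for the other rivals.
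> 3. For each pair $\{k,l\}$, fix a basis of $H\cap b_{kl}^\perp$ whose vectors $\zeta$ have $\zeta_k=\zeta_l$ larger than all other coordinates by at least 1. For each such $\zeta$ and each order of $(k,l)$, form a *boundary cell*: the samples with $|z-\zeta|\le\rho$ and $0<z_k-z_l\le t$.
> 4. Take $\lfloor\beta d\rfloor$ samples evenly from the boundary cells and the rest evenly from the junction cells, without repetition.
>
> **Output:** these $m$ samples.

**Theorem 3 (Optimal logit-based selection).** *Assume (1), with $\alpha\notin\{2(K-1)/l:1\le l\le K-1\}$. Put $j=\lceil2(K-1)/\alpha\rceil$ and*
$$\mathcal E(\alpha,r)=\begin{cases}r^{1/j},&\alpha>2,\\[2pt] 1/\sqrt{\ln(1/r)},&\alpha<2.\end{cases}$$

*(a) Every logit-based rule has $\operatorname{err}(W_S)\ge c\,\mathcal E(\alpha,r)$ w.h.p.*

*(b) If $\alpha>2$, then w.h.p. Algorithm 1 succeeds, and every linear classifier consistent with its output, including $W_S$, has error at most $C\mathcal E(\alpha,r)$. If $\alpha<2$, the easiest window has $\operatorname{err}(W_S)\le C\mathcal E(\alpha,r)$ w.h.p.*

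For $K=4$, the two theorems give the following rates.

| Budget $\alpha$ | $(0,2)$ | $(2,3)$ | $(3,6)$ | $(6,\infty)$ |
|---|---|---|---|---|
| Best margin-based rule | $\ln^{-1/2}(1/r)$ | $\ln^{-1/2}(1/r)$ | $\ln^{-1/2}(1/r)$ | $r$ |
| Best logit-based rule | $\ln^{-1/2}(1/r)$ | $r^{1/3}$ | $r^{1/2}$ | $r$ |

**Class balance.** Algorithm 1 takes all its junction samples from one class. The advantage over margin windows does not depend on this imbalance. Appendix D.1 gives a class-balanced rule with error at most $Cr^{1/(K-1)}$ for every $\alpha>K$, and $K<2(K-1)$.

## 5. Why Can No Rule Do Better?

The constraints of one sample share the same vector $g_i$. A rule might try to exploit this dependence to use fewer than two constraints per weight. The next theorem shows that this is impossible.

For a partition of $[K]$, let $\Pi$ be the orthogonal projection onto the vectors of $H$ that are constant on each block.

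**Theorem 4 (Multiclass capacity).** *Let $m/d\to\alpha$, and let $q\ge0$ be an integer with $q\alpha<2(K-1)$. There are $c,\eta>0$ such that the following holds for all large $d$. Fix any labels $y_1,\dots,y_m$ and any sets $J_i$ of at most $q$ rivals each. Then there is a partition of $[K]$ into at least two blocks such that, with probability at least $1-e^{-cd}$ over independent $g_i\sim\mathcal N(0,I_d)$,*
$$\Big\|\sum_i\Pi u_i\,g_i^\top\Big\|\ \ge\ c\sqrt d\,\Big(\sum_i|\Pi u_i|^2\Big)^{1/2}.\tag{2}$$
*This holds simultaneously for all $u_i=\sum_{k\neq y_i}\lambda_{ik}b_{y_ik}$ with $\lambda_{ik}\ge0$, provided that at most $\eta d$ samples have $\lambda_{ik}>0$ for some $k\notin J_i$.*

For the max-margin multipliers, the left side of (2) is $\|\Pi V\|$. So the irrelevant features cannot cancel unless many samples have more than $q$ tight constraints.

## 6. Conclusion and Discussion

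With three or more classes, the value of a sample in this model depends on how many rivals it is tied with, as well as on its margin. The number needed is $\lceil2(K-1)d/m\rceil$, and its reciprocal is the error exponent. This suggests giving window methods a second parameter, the number of tied classes. We have not tested this on real data.

The results assume isotropic Gaussian features, noiseless labels, exact teacher logits and fixed $K$. The lower bounds concern the stated learners and do not cover rules that inspect the features $g_i$. The behavior exactly at the thresholds, and the exact thresholds under class balance, remain open.

## References

- Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Boucheron, Bousquet, Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*
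- Choi, Ki, Chung (2024). BWS: Best window selection based on sample scores for data pruning across broad ranges. *ICML*.
- Cornacchia et al. (2023). Learning curves for the multi-class teacher–student perceptron. *Mach. Learn. Sci. Technol.*
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
- Crammer, Singer (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*.
- Cui, Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dhifallah, Lu (2021). On the inherent regularization effects of noise injection during training. *ICML*.
- Dohmatob, Pezeshki, Askari-Hemmat (2026). Why less is more (sometimes): a theory of data curation. *ICLR*.
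- Donoho, Montanari (2016). High dimensional robust M-estimation. *Probab. Theory Related Fields*.
- Dörfler, Bullo (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- Gerbelot, Berthier (2023). Graph-based approximate message passing iterations. *Inf. Inference*. arXiv:2109.11905.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Javanmard, Montanari (2013). State evolution for general approximate message passing algorithms. *Inf. Inference*.
- Kolossov, Montanari, Tandon (2024). Towards a statistical theory of data selection under weak supervision. *ICLR*.
- Loureiro et al. (2021). Learning Gaussian mixtures with generalized linear models. *NeurIPS*.
- Paul, Ganguli, Dziugaite (2021). Deep learning on a data diet. *NeurIPS*.
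- Sorscher, Geirhos, Shekhar, Ganguli, Morcos (2022). Beyond neural scaling laws. *NeurIPS*.
- Soudry et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Wendel (1962). A problem in geometric probability. *Math. Scand.*
- Zheng, Liu, Lai, Prakash (2023). Coverage-centric coreset selection for high pruning rates. *ICLR*.

## A. Preliminaries

### A.1 Standard tools

We write $G$ for the matrix with rows $g_i^\top$, and $w_+,w_-\ge0$ for the positive and negative parts of a vector $w$.

**(T1) Singular values** (Davidson and Szarek, 2001, with a union bound). Let $G$ be a standard Gaussian matrix with $O(d)$ rows and $d$ columns. There is $\eta_0>0$ such that, with probability at least $1-e^{-cd}$, we have $\|G\|_{\rm op}\le C\sqrt d$ and $|G^\top w|\ge\frac12\sqrt d\,|w|$ for every $w$ with at most $\eta_0d$ nonzero entries.

**(T2) VC bounds** (Boucheron et al., 2005). Fix a class of sets of bounded VC dimension. For $n$ i.i.d. points, w.h.p. every set $A$ in the class contains at most $2n\mathbb P(A)+C\ln n$ of them. For $m$ independent points, not necessarily identically distributed, symmetrization shows that w.h.p. all counts are within $o(m)$ of their expectations.

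**(T3) Gordon's inequality** (Gordon, 1985; for sums, see Dhifallah and Lu, 2021). Let $G_e\in\mathbb R^{m_e\times d}$, $h_e\in\mathbb R^{m_e}$ and $\xi_e\in\mathbb R^d$ be independent and standard Gaussian, for $e$ in a fixed finite set. Let $(v_e,o_e)_e$ range over a compact set on which $|v_e|\le C$. Suppose that w.h.p.
$$\min\sum_e\ \max_{\lambda\le0,\ |\lambda|\le1}\Big\{\big\langle\lambda,\,|v_e|h_e+o_e\big\rangle+|\lambda|\langle\xi_e,v_e\rangle\Big\}\ge2c\sqrt d.$$
Then w.h.p. $\min\sum_e|(G_ev_e+o_e)_-|\ge c\sqrt d$.

To see this, add $\gamma_e|\lambda_e||v_e|$ to $\langle\lambda_e,G_ev_e\rangle$, with independent standard normal $\gamma_e$. The covariances of the two processes then differ by
$$\sum_e\big(|\lambda_e||\lambda'_e|-\langle\lambda_e,\lambda'_e\rangle\big)\big(|v_e||v'_e|-\langle v_e,v'_e\rangle\big).$$
This is nonnegative and vanishes when $v=v'$, which is the hypothesis of Gordon's comparison theorem.

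### A.2 Test error and distance to the teacher

**Lemma A.1.** *If $W^\top b_{kl}$ is a multiple of $W^{*\top}b_{kl}$ for all $k\ne l$, then $W$ is a multiple of $W^*$. Consequently, every traceless $D:H\to H$ satisfies*
$$\|D\|\le C\max_{k\ne l}\ \max_{\zeta\in H\cap b_{kl}^\perp,\ |\zeta|=1}|\langle b_{kl},D\zeta\rangle|.\tag{3}$$

*Proof.* For distinct $k,l,p$, the identity $b_{kl}+b_{lp}=b_{kp}$ forces the three multiples to agree. Hence they all agree. The right side of (3) is therefore a norm on traceless matrices. ∎

**Lemma A.2.** *Every $W$ satisfies $\operatorname{err}(W)\le C\|W-W^*\|$. If $\|W\|=\|W^*\|$, then also $\operatorname{err}(W)\ge c\|W-W^*\|$.*

*Proof.* An error requires $\langle b,Wx\rangle$ and $\langle b,W^*x\rangle$ to differ in sign for some $b=b_{kl}$. This has probability $1/\pi$ times the angle between $W^\top b$ and $W^{*\top}b$, which gives the upper bound.

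For the lower bound, rotate $g$ so that $V$ uses only $K-1$ coordinates. The problem then has fixed dimension. Suppose $W_t\to W$ and $\operatorname{err}(W_t)\to0$. Then $\langle b_{kl},Wx\rangle\ge0$ throughout class $k$, so this function vanishes on the boundary between classes $k$ and $l$. Lemma A.1 and the normalization give $W=W^*$. By compactness, it remains to treat $W$ close to $W^*$.

Such a $W$ is at distance at least $\frac12\|W-W^*\|$ from the line $\mathbb RW^*$. By Lemma A.1 and equivalence of norms, some $b=b_{kl}$ makes the angle between $W^\top b$ and $W^{*\top}b$ at least $c\|W-W^*\|$.

Use coordinates $(t,x')$, with $t$ along $W^{*\top}b$. The two hyperplanes are $t=0$ and $t=\langle v,x'\rangle$, where $v$ is small and $|v|\ge c\|W-W^*\|$. Fix a small cylinder around a boundary point such that only labels $k$ and $l$ occur in it. Every point of the cylinder between the hyperplanes is an error. These points have volume $\int|\langle v,x'\rangle|\,dx'\ge c|v|$, and the Gaussian density is bounded below there. ∎

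### A.3 The law of the gaps

Fix a label and write the gaps as $\mu+\omega_k$, with $\mu\ge0$ and $\omega\ge0$. Since $|z|^2=\sum_k\text{gap}_k^2-(\sum_k\text{gap}_k)^2/K$, the Gaussian density at fixed $\mu$ is proportional to
$$\exp\Big(-\frac\mu K\sum_k\omega_k-\frac12Q(\omega)\Big),\qquad Q(\omega)=|\omega|^2-\frac1K\Big(\sum_k\omega_k\Big)^2\ge\frac{|\omega|^2}K.$$
Rescale $\omega$ by $1+\mu$. The normalizing integral is then bounded below, since the exponent is bounded on the unit cube. The linear term gives decay when $\mu\ge1$, and the quadratic term gives decay when $\mu\le1$. Hence
$$w=(1+\mu)\omega\ \text{ has density at most }Ce^{-c|w|},\text{ uniformly in }\mu\ge0.\tag{4}$$
We use (4) in two situations. If the margin is conditioned to exceed $\mu$, then $\omega\in\mathbb R_+^{K-1}$. If the margin is conditioned to equal $\mu$ and the nearest rival is given, then one coordinate is zero and $\omega\in\mathbb R_+^{K-2}$.

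## B. Proof of Theorem 4

The proof has three parts. We first merge some classes and change the metric, so that the constraints of each sample lie in an orthant and no direction carries too many constraints. We then construct a matrix that satisfies almost all the orthant constraints with a margin. Duality gives (2).

### B.1 A metric from an electrical network

A *type* is a pair $\tau=(y,J)$ of a label and a set of rivals.

**Lemma B.1.** *Let $p_\tau\ge0$ satisfy $\sum_\tau p_\tau|J_\tau|<2(K-1)$. Then there are a partition into $s+1\ge2$ blocks, a linear isomorphism $T:\Pi H\to\mathbb R^s$, a number $\theta<2$, and matrices $F_\tau$ with $s$ rows and orthonormal columns (possibly none), such that:*

*(i) for each $\tau=(y,J)$ and $k\in J$, the vector $T\Pi b_{yk}$ is a nonnegative combination of the columns of $F_\tau$;*

*(ii) $\sum_\tau p_\tau F_\tau F_\tau^\top\preceq\theta I$.*

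*Proof.* A *network* is a quadratic form $E(a)=\sum_{k<l}w_{kl}(a_k-a_l)^2$ with $w_{kl}\ge0$. Its *reduction* to a set $A$ of vertices is
$$E^A(a)=\min\{E(a'):a'=a\text{ on }A\}.$$
The reduction is a network on $A$. Indeed, minimizing over one vertex $p$ removes that vertex and adds $w_{kp}w_{lp}/\sum_hw_{hp}$ to each $w_{kl}$. Also $E^A\le E$, the rank of $E^A$ is at most $|A|-1$, and $E^A$ is monotone in $E$.

*Step 1: an increasing sequence.* Put $N=\sum_\tau p_\tau|J_\tau|$ and choose $\theta<2$ with $N<\theta(K-1)$. Let $A_\tau=\{y\}\cup J$. Let $E_0$ have all weights equal to one, and define
$$E_{t+1}=E_0+\frac1\theta\sum_\tau p_\tau E_t^{A_\tau}.\tag{5}$$
These forms are networks, and by induction they increase with $t$. Let $L_t$ be the positive definite matrix of $E_t$ on $H$, so that $L_0=KI$. The matrix of $E_t^{A_\tau}$ is dominated by $L_t$ and has rank at most $|J_\tau|$. Therefore
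$$K-1\le\operatorname{tr}(L_t^{-1}L_{t+1})\le K\operatorname{tr}(L_t^{-1})+N/\theta.$$
It follows that the least eigenvalue of $L_t$ stays below some constant $\Lambda$. The sets $\{a\in H:|a|=1,\ E_t(a)\le\Lambda\}$ are nonempty, compact and nested. So some nonconstant $a^*$ has $\sup_tE_t(a^*)<\infty$.

*Step 2: merging classes.* Along a subsequence, every weight of $E_t$ converges in $[1,\infty]$. Take as blocks the connected components of the edges with infinite limit. The vector $a^*$ is constant on blocks, so there are at least two blocks. The limit $E_\infty=\lim_tE_t$ is infinite except on block-constant vectors. On those vectors it is a network on the set of blocks, with finite positive weights.

For block-constant $a$, we have $E_t^A(a)\uparrow E_\infty^A(a)$. To check this, note that the minimizers defining $E_t^A(a)$ are bounded. Any limit point $a'$ of them agrees with $a$ on $A$ and satisfies $E_u(a')\le\lim_tE_t^A(a)$ for every $u$. Hence $E_\infty^A(a)\le\lim_tE_t^A(a)$, and the reverse inequality is monotonicity. Passing to the limit in (5) gives
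$$\sum_\tau p_\tau E_\infty^{A_\tau}\le\theta E_\infty\quad\text{on }\Pi H.\tag{6}$$
Here $E_\infty^{A}$ is the reduction of the block network to the blocks that meet $A$.

*Step 3: orthants.* Identify $\Pi H$ isometrically with $\mathbb R^s$. Let $L$ be the matrix of $E_\infty$, and put $T=L^{-1/2}$. Fix $\tau=(y,J)$. The vector $\Pi b_{yk}$ depends only on the block of $k$, and it vanishes if that is the block of $y$. Let $B$ have one column $T\Pi b_{yk}$ for each other block that meets $J$. These columns are linearly independent.

If $a=Tv$, then $E_\infty(a)=|v|^2$, and $B^\top v$ lists the differences $a_y-a_k$. Thus
$$E_\infty^{A_\tau}(Tv)=\min\{|v'|^2:B^\top v'=B^\top v\}=v^\top B(B^\top B)^{-1}B^\top v.$$
So $(B^\top B)^{-1}$ is the matrix of a network in the variables $a_y-a_k$, and its off-diagonal entries are nonpositive. For large $\sigma$, it equals $\sigma(I-P)$, where $P$ has nonnegative entries and $\|P\|_{\rm op}<1$. By the binomial series,
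$$(B^\top B)^{1/2}=\sigma^{-1/2}(I-P)^{-1/2}$$
has nonnegative entries.

Set $F_\tau=B(B^\top B)^{-1/2}$. Then $B=F_\tau(B^\top B)^{1/2}$, which proves (i). Since $F_\tau F_\tau^\top=B(B^\top B)^{-1}B^\top$, inequality (6) proves (ii). ∎

### B.2 Satisfying the orthant constraints

**Lemma B.2.** *Fix finitely many $p_\tau>0$ and matrices $F_\tau$ with orthonormal columns such that $\sum_\tau p_\tau F_\tau F_\tau^\top\preceq\theta I_s$, where $\theta<2$. Take $\lfloor p_\tau d\rfloor$ Gaussian samples of each type. There is a constant $C_0$ such that, for every $\delta>0$, w.h.p. some $V\in\mathbb R^{s\times d}$ satisfies*
$$\|V\|\le C_0,\qquad\sum_i\big|(\mathbf 1-F_{\tau_i}^\top Vg_i)_+\big|^2\le\delta^2d.$$

*Proof.* We may add a type with $F=I_s$ and a small weight, increasing $\theta$ slightly. This makes each covariance below nondegenerate. Choose $\kappa>0$ with $\chi=\theta(\frac12+2\sqrt\kappa)<1$, and define
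$$h_\tau(u)=F_\tau(\kappa\mathbf 1-F_\tau^\top u)_+.$$
Let $h$ act on row $i$ of a matrix by $h_{\tau_i}$. Put $X=G/\sqrt d$, and fix $\Xi\in\mathbb R^{d\times s}$ with $\Xi^\top\Xi=dI$. Starting from $A^0=\Xi$ and $h(Z^{-1})=0$, iterate
$$Z^t=XA^t-h(Z^{t-1}),\qquad A^{t+1}=\Xi+X^\top h(Z^t)-A^t\Big(\frac1d\sum_i\nabla h_{\tau_i}(Z_i^t)\Big)^{\!\top}.$$

This is a matrix-valued approximate message passing iteration with Lipschitz nonlinearities. We use its state evolution (Javanmard and Montanari, 2013; jointly over iterations, Gerbelot and Berthier, 2023, Theorem 1 and its matrix-valued extension). For this iteration it states the following.

> Let $(\mathcal Z^t)$ be the centered Gaussian process in $\mathbb R^s$ with $\mathbb E\,\mathcal Z^t(\mathcal Z^0)^\top=I$ for all $t$, and
> $$\mathbb E\,\mathcal Z^{t+1}(\mathcal Z^{u+1})^\top=I+\sum_\tau p_\tau\,\mathbb E\,h_\tau(\mathcal Z^t)h_\tau(\mathcal Z^u)^\top.$$
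> For fixed $t$, the average over each type of any pseudo-Lipschitz function of $(Z_i^0,\dots,Z_i^t)$ converges in probability to its expectation under this process. Also $\|A^t\|^2/d\to\mathbb E|\mathcal Z^t|^2$ in probability.

We show that the process contracts. Fix a unit vector $f$ and $t\ge1$. Put $\Delta=\langle f,\mathcal Z^t-\mathcal Z^{t-1}\rangle$ and $Y_u=\langle f,\mathcal Z^{t-1}\rangle+u\Delta$ for $u\in[0,1]$. Each $Y_u$ has covariance one with the standard normal $\langle f,\mathcal Z^0\rangle$, so its variance is at least one.

By symmetry, $\mathbb E\Delta^2\mathbb 1\{Y_u<0\}=\frac12\mathbb E\Delta^2$. By Cauchy–Schwarz, $\mathbb E\Delta^2\mathbb 1\{0\le Y_u<\kappa\}\le2\sqrt\kappa\,\mathbb E\Delta^2$. Hence
$$\mathbb E\big[(\kappa-Y_1)_+-(\kappa-Y_0)_+\big]^2\le\int_0^1\mathbb E\Delta^2\mathbb 1\{Y_u<\kappa\}\,du\le\big(\tfrac12+2\sqrt\kappa\big)\mathbb E\Delta^2.$$
Sum this over the columns $f$ of each $F_\tau$, with weights $p_\tau$. We obtain
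$$\mathbb E|\mathcal Z^{t+1}-\mathcal Z^t|^2=\sum_\tau p_\tau\mathbb E|h_\tau(\mathcal Z^t)-h_\tau(\mathcal Z^{t-1})|^2\le\chi\,\mathbb E|\mathcal Z^t-\mathcal Z^{t-1}|^2.$$
So the increments decay geometrically and $\mathbb E|\mathcal Z^t|^2$ is bounded.

Finally, set $V=(A^t)^\top/(\kappa\sqrt d)$. With $F=F_{\tau_i}$, we have coordinatewise
$$\kappa F^\top Vg_i=F^\top Z_i^t+(\kappa\mathbf 1-F^\top Z_i^{t-1})_+\ge\kappa\mathbf 1+F^\top(Z_i^t-Z_i^{t-1}).$$
A sufficiently large fixed $t$ gives the claim. ∎

### B.3 Completing the proof

*Step 1: fixed frequencies and no exceptional samples.* Fix positive weights $p_\tau$ satisfying the hypothesis of Lemma B.1, and take $\lfloor p_\tau d\rfloor$ samples of each type. In this step, constants may depend on $p$. By Lemma B.1, $T\Pi u_i=F_{\tau_i}\nu_i$ with $\nu_i\ge0$. Since $T$ is invertible, it suffices to bound
$$\phi(G)=\min_{\nu\ge0,\ |\nu|=1}\Big\|\sum_iF_{\tau_i}\nu_ig_i^\top\Big\|$$
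from below. (If no $F_\tau$ has a column, there is nothing to prove.) Let $\delta$ be a small constant.

Suppose first that $\|\nu\|_1\le2\delta\sqrt d$. Outside its $\lfloor\eta_0d\rfloor$ largest rows, $\nu$ has Euclidean norm at most $C\delta$. By (T1), the norm in the definition of $\phi$ is at least $(\frac12-C\delta)\sqrt d\ge\frac14\sqrt d$.

Otherwise, take $V$ from Lemma B.2. Then
$$C_0\Big\|\sum_iF_{\tau_i}\nu_ig_i^\top\Big\|\ge\sum_i\langle\nu_i,F_{\tau_i}^\top Vg_i\rangle\ge\|\nu\|_1-\delta\sqrt d\ge\delta\sqrt d.$$
Thus $\phi(G)\ge c\sqrt d$ w.h.p. The function $\phi$ is 1-Lipschitz. After halving $c$, Gaussian concentration makes the failure probability exponentially small in $d$.

*Step 2: arbitrary patterns.* Choose $\eta_1>0$ with $q\alpha<2(K-1)(1-\eta_1)$, and put $d'=\lfloor(1-\eta_1)d\rfloor$. Let $m_\tau$ be the number of samples of type $\tau$. Round each $m_\tau/d'$ strictly upward to a fixed fine grid, and call the result $p_\tau$. For large $d$, only finitely many vectors $p$ arise, and all satisfy the hypothesis of Lemma B.1. The constants of Step 1 are therefore uniform. We use the partition associated with $p$.

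*Step 3: exceptional samples.* Let $\eta\le\min(\eta_0,\eta_1)$, and fix a set $\mathcal I$ of at most $\eta d$ exceptional indices. Choose a $d'$-dimensional subspace orthogonal to $\{g_i:i\in\mathcal I\}$, depending only on those vectors. The projections of the other $g_i$ onto it are independent standard Gaussians. Add dummy samples to reach the counts $\lfloor p_\tau d'\rfloor$, which can only decrease $\phi$.

Write $U_A^2=\sum_{i\in A}|\Pi u_i|^2$. By Step 1 in dimension $d'$, with probability at least $1-e^{-c_1d}$,
$$\Big\|\sum_i\Pi u_ig_i^\top\Big\|\ge c\sqrt d\,U_{\mathcal I^c}.$$
For small $\eta$ there are at most $e^{c_1d/2}$ sets $\mathcal I$, so a union bound covers all of them. By (T1), the same norm is also at least $\frac12\sqrt d\,U_{\mathcal I}-C\sqrt d\,U_{\mathcal I^c}$. Together, the two bounds give (2). ∎

## C. Proofs of the Lower Bounds

Rescale $W_S$ to $W=(M,V)$ with $\|W\|=\|W^*\|$. Let $\gamma$ be its smallest constraint value on $S$, and put
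$$\varepsilon=\|W-W^*\|,\qquad R^2=1+\frac1m\sum_{i\in S}|z_i|^2.$$
By Lemma A.2 it suffices to bound $\varepsilon$ from below, and we may assume that $\varepsilon$ is less than a small constant. By Jensen's inequality and the law of large numbers, w.h.p.
$$e^{(R^2-1)/4}\le\frac1m\sum_{i\le n}e^{|z_i|^2/4}\le\frac Cr,\qquad\text{so}\qquad R\le C\sqrt{\ln(1/r)}.\tag{7}$$

### C.1 Accurate classifiers need ties

**Lemma C.1.** *Let $0\le q\le K-1$ and $q\alpha<2(K-1)$. For every logit-based rule, w.h.p. at least one of the following holds:*

*(A) $\varepsilon\ge c/R$.*

*(B) At least $cd$ selected samples have $q+1$ rivals $k$ with $|\langle b_{y_ik},Mz_i\rangle-\gamma|\le C\varepsilon$.*

*Proof.* Condition on the logits and on $S$. The selected $g_i$ remain independent standard Gaussians. For any matrix $M'$, let $J_i(M')$ contain the $q$ rivals with the smallest values of $\langle b_{y_ik},M'z_i\rangle$, breaking ties by index. The family $(J_i(M'))_{i\in S}$ is determined by the signs of $O(m)$ linear functions of $(K-1)^2$ variables. It therefore takes polynomially many values. So w.h.p. Theorem 4 holds for all of them, and in particular for $M'=M$.

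The optimality conditions give
$$M=\sum_{i\in S}u_iz_i^\top,\qquad V=\sum_{i\in S}u_ig_i^\top,\qquad u_i=\sum_k\lambda_{ik}b_{y_ik},$$
where $\lambda_{ik}\ge0$, and $\lambda_{ik}>0$ only if $\langle b_{y_ik},Wx_i\rangle=\gamma$.

By (T1), $\sum_i|Vg_i|^2\le Cd\varepsilon^2$. Hence all but $\eta d/2$ samples have $|Vg_i|\le C\varepsilon$. Suppose that such a sample has $\lambda_{ik}>0$ for some $k\notin J_i(M)$. Then $\langle b_{y_ik},Mz_i\rangle\le\gamma+C\varepsilon$, and the same bound holds for the $q$ rivals in $J_i(M)$. By feasibility, all these values are at least $\gamma-C\varepsilon$. The sample is therefore counted in (B).

If fewer than $\eta d/2$ samples are counted in (B), then at most $\eta d$ samples are exceptional, and (2) applies. With $U^2=\sum_i|\Pi u_i|^2$, we get
$$\varepsilon\ge\|\Pi V\|\ge c\sqrt d\,U,\qquad\tfrac12\le\|\Pi\|-\varepsilon\le\|\Pi M\|\le\sqrt m\,RU.$$
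This is (A). ∎

### C.2 Theorem 3(a)

If $\alpha<2$, take $q=K-1$. Alternative (B) is impossible, so (7) gives the result.

If $\alpha>2$, take $q=j-1$. By (7), alternative (A) implies $\varepsilon\ge cr^{1/j}$. For (B), consider a label $y$, a set $J$ of $j$ rivals, and the region
$$\{z:|\langle b_{yk},M'z\rangle-\gamma'|\le t\text{ for all }k\in J\}.$$
When $\|M'-I\|\le\frac12$, the vectors $M'^\top b_{yk}$, $k\in J$, are uniformly linearly independent. The region then has Gaussian measure at most $Ct^j$. As all its parameters vary, these regions form a class of bounded VC dimension. By (T2), alternative (B) implies
$$cd\le Cn\varepsilon^j+C\ln n.$$
Since $\ln n=o(d)$, we obtain $\varepsilon\ge cr^{1/j}$. ∎

### C.3 The lower bounds in Theorem 1

The bound in (b) is the case $j=1$ above. For (a), condition on all labels, margins and nearest rivals, and on the rule's randomness. Then $S$ is fixed and the $z_i$ are independent.

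For two distinct rivals $k,l$, we have $\langle b_{kl},z\rangle=\omega_l-\omega_k$. For $M'$ close to $I$, the affine function $\omega\mapsto\langle b_{kl},M'z\rangle$ therefore has gradient of norm at least $\frac12$. By (4), it lies in $[-t,t]$ with probability at most $Ct(1+\mu_i)$. Since $\sum_{i\in S}(1+\mu_i)\le CmR$, (T2) gives w.h.p.
$$\#\big\{i\in S:\ |\langle b_{kl},M'z_i\rangle|\le t\text{ for two distinct rivals }k,l\big\}\le CtRm+o(m).\tag{8}$$
This holds uniformly in $t$ and in $M'$ near $I$, for every $\alpha$.

Now apply Lemma C.1 with $q=1$. In case (B), take $M'=M$ and $t=C\varepsilon$ in (8). In both cases we get $\varepsilon\ge c/R$, and (7) finishes the proof. ∎

### C.4 Proposition 2

*(a)* Centering the targets does not change predictions. Let $Y$ and $Z$ have rows $e_{y_i}-\mathbf 1/K$ and $z_i$. In this part, $(M,V)$ is the unnormalized ridge solution, and $N=Y-ZM^\top$. We may assume that its normalization is close to $W^*$. The normal equations give
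$$V^\top=(G^\top G+\lambda I)^{-1}G^\top N,\qquad M^\top=Z^\top(GG^\top+\lambda I)^{-1}N.$$
The columns of $N$ lie in a space of dimension at most $2K$ that is independent of $G$ and $\lambda$. So w.h.p. $\|G^\top N\|\ge c\sqrt d\,\|N\|$, and therefore
$$\|V\|\ge\frac{c\sqrt d\,\|N\|}{d+\lambda}.$$
If $\lambda\ge d$, use $\|M\|\le\sqrt m\,R\|N\|/\lambda$. If $\lambda<d$, note that $\langle b_{kl},N_i\rangle=-\langle b_{kl},Mz_i\rangle$ for two rivals $k,l$. Then (8) with $t=c/R$ gives $\|N\|\ge c\sqrt m\,\|M\|/R$. In either case $\|V\|\ge c\|M\|/R$. Lemma A.2 and (7) conclude the proof.

*(b)* By Lemmas A.2 and C.1 with $q=1$, outside an event of probability $o(1)$, error at most $\delta$ implies one of two events. Either $R\ge c/\delta$, or $cd$ selected samples satisfy $|\langle b_{kl},z_i\rangle|\le C\delta(1+|z_i|)$ for some $k\ne l$. The latter region has Gaussian measure at most $C\delta$.

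Given the data, each sample belongs to $S$ with probability at most $2r$. Hence $\mathbb ER^2\le C$, and the expected number of selected samples in that region is at most $Cm\delta$. Markov's inequality bounds the probabilities of both events by $C\delta$. ∎

## D. Proofs of the Upper Bounds

For a consistent classifier $W=(M,V)$, write $M=sI+D$ with $\operatorname{tr}D=0$, and put $\Delta=(D,V)$. Every selected sample whose gap to a rival $k$ is at most $t$ satisfies
$$\langle b_{y_ik},Dz_i+Vg_i\rangle\ge-s_+t.\tag{9}$$
In D.1 and D.2 we show that $\|\Delta\|\le Cs_+t$. This forces $s>0$, since otherwise $W=sW^*$ would not be consistent. Lemma A.2 applied to $W/s$ then gives $\operatorname{err}(W)\le Ct$.

### D.1 Junction Selection

For small $r_0$ we have $t\le\rho$. Every cell then has Gaussian measure at least $c(\rho)t^j$, which is at least $2r$ when $C_1$ is large. So w.h.p. each cell contains at least $m$ samples, and all quotas can be filled. The constants below do not depend on $\rho$ or $C_1$.

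Fix $k\ge2$. The junction cells with $k\in J$ supply $m'=(j(\alpha-\beta)/(K-1)+o(1))d\ge(2+c)d$ samples. Apply (T3) to their features, with one matrix, unit vectors $v$, and no offset. The auxiliary value is at least $\sqrt{m'/2}-\sqrt d-o(\sqrt d)\ge c\sqrt d$. Hence w.h.p., for every $v\in\mathbb R^d$, one of these samples has $\langle v,g_i\rangle\le-c|v|$.

Take $v=V^\top b_{1k}$, and recall that $|z_i|\le C\rho$ in a junction cell. The vectors $b_{1k}$ span $H$, so (9) gives
$$\|V\|\le C(s_+t+\rho\|D\|).\tag{10}$$

Next, average (9) over the samples from one boundary cell. There are at least $cd$ of them, so w.h.p. the mean of their $g_i$ has norm at most $C$. Using both orders of $(k,l)$, we obtain
$$|\langle b_{kl},D\zeta\rangle|\le C(s_+t+\rho\|D\|+\|V\|)$$
for each basis vector $\zeta$. By (3) and (10), $\|D\|\le C(s_+t+\rho\|D\|)$. Choose $\rho$ so that $C\rho\le\frac12$. Then $\|\Delta\|\le Cs_+t$, which proves Theorem 3(b) for $\alpha>2$. ∎

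*A class-balanced variant.* Let $\alpha-\beta>K$ and $j=K-1$. Use one junction cell per class, consisting of the samples with all gaps at most $t$, and keep the same boundary cells. Classes 1 and $k$ together supply $(2(\alpha-\beta)/K+o(1))d\ge(2+c)d$ constraints on $V^\top b_{1k}$. Their normals $\pm g_i$ are independent Gaussians. So (10) and the rest of the proof are unchanged, and the error is at most $Cr^{1/(K-1)}$.

### D.2 The hardest window

Let $\alpha>2(K-1)$, and let $t$ be the $(m+1)$-st smallest margin. Since $\mathbb P(\mu\le u)$ has order $u$ for $u\le1$, w.h.p. $t\le Cr$. Given $t$, the selected samples are i.i.d., conditioned on $\mu<t$.

Group them by the unordered pair $e$ of their two leading classes, and fix an orientation $b_e$ for each pair. By symmetry, w.h.p. each group has size $m_e=(1+o(1))\,m/\binom K2$. In group $e$, let $\sigma_i$ be the sign of $\langle b_e,z_i\rangle$, and let $\zeta_i$ be the projection of $z_i$ onto $b_e^\perp$.

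Swapping the two classes shows that $\sigma_i$ is uniform and independent of $\zeta_i$. Uniformly in $t\le1$, the density of $\zeta_i$ is at most a constant times the Gaussian density, and it is bounded below on a fixed open set. Put $q_e(D)=\mathbb E\langle b_e,D\zeta_i\rangle^2$. By (3), $\sum_eq_e(D)\ge c\|D\|^2$.

Apply (T3), conditionally on the logits, over all $\Delta$ with $\|\Delta\|=1$ and $\operatorname{tr}D=0$. The matrix $G_e$ has rows $\sigma_ig_i^\top$, and
$$v_e=V^\top b_e,\qquad(o_e)_i=\sigma_i\langle b_e,D\zeta_i\rangle.$$
The entries of $|v_e|h_e+o_e$ are symmetric, have bounded fourth moments, and depend linearly on the finitely many parameters $(|v_e|,D)$. The uniform law of large numbers gives
$$\big|(|v_e|h_e+o_e)_-\big|^2=\tfrac12m_e\big(|v_e|^2+q_e(D)+o(1)\big).$$
Take $-\lambda$ to be the unit vector along this negative part. If the negative part vanishes, take $\lambda=0$; in that case $|v_e|^2+q_e(D)=o(1)$. The auxiliary objective is then at least
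$$\sqrt{\frac{\alpha d}{K(K-1)}}\sum_e\sqrt{|v_e|^2+q_e(D)}+\sum_e\langle\xi_e,v_e\rangle-o(\sqrt d).\tag{11}$$

Let $\Gamma=\sum_eb_e\xi_e^\top$. Since $\sum_eb_eb_e^\top=KI_H$, each $\Gamma^\top b_e$ has law $\mathcal N(0,2KI_d)$, and w.h.p.
$$\sum_e\langle\xi_e,v_e\rangle=\frac1K\sum_e\langle\Gamma^\top b_e,v_e\rangle\ge-(1+o(1))\sqrt{\frac{2d}K}\sum_e|v_e|.$$
Because $\alpha>2(K-1)$, expression (11) is at least $c\sqrt d$. By (T3), w.h.p. every $\Delta$ with $\operatorname{tr}D=0$ has a selected sample with
$$\sigma_i\langle b_e,D\zeta_i+Vg_i\rangle\le-c\|\Delta\|.$$
Since $|z_i-\zeta_i|\le t$, inequality (9) gives $c\|\Delta\|\le s_+t+Ct\|\Delta\|$. For small $r_0$, we conclude that $\|\Delta\|\le Cs_+t$. This completes Theorem 1(b). ∎

### D.3 The easiest window

Let $\gamma$ now be the $(m+1)$-st largest margin. Since $\mathbb P(\mu>u)\ge ce^{-Cu^2}$, w.h.p. $\gamma\ge c\sqrt{\ln(1/r)}$. Given $\gamma$, the selected samples are i.i.d., conditioned on $\mu>\gamma$.

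Put $a_y=e_y-\mathbf 1/K$ and write $z_i=\gamma a_{y_i}+w_i$. By (4), $\mathbb E|w_i|^2\le C/\gamma^2$. So w.h.p. every class has at least $cd$ selected samples, and its means satisfy $|\bar w_y|\le C/\gamma$ and $|\bar g_y|\le C$.

Let $W=(M,V)=\gamma W_S$. Since $W^*/\gamma$ is feasible, $\|W\|\le\|W^*\|$. Average the constraints within class $y$ and sum them over the rivals. As $\sum_{k\ne y}b_{yk}=Ka_y$, we obtain
$$K\big\langle a_y,\ \gamma Ma_y+M\bar w_y+V\bar g_y\big\rangle\ge(K-1)\gamma.$$
Sum over $y$ and use $\sum_ya_ya_y^\top=I_H$. This gives $\operatorname{tr}M\ge K-1-C/\gamma^2-C\|V\|/\gamma$. Therefore
$$\|W-W^*\|^2\le2(K-1-\operatorname{tr}M)\le\frac C{\gamma^2}+\frac C\gamma\|W-W^*\|,$$
and so $\|W-W^*\|\le C/\gamma$. Lemma A.2 gives $\operatorname{err}(W_S)\le C/\sqrt{\ln(1/r)}$. This completes Theorem 1(a) and Theorem 3(b). ∎
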